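# The least favourable distribution for the averaged Wilcoxon test over interpoint distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic null variance of the averaged Wilcoxon test of Betken, Marjanovic and Proksch depends on the data and on the metric through a single probability $P_1$. We ask which configuration of data and metric is least favourable, and we determine it. The maximum of $P_1$ is $P^*\approx0.58199$. It is attained exactly when the distances are ordered as in a star whose edge lengths follow the minimizer of Green's $L^2$ autoconvolution problem. This gives the exact asymptotic size of the test, as well as the maximum of a rank functional that Lehmann bounded by $7/24$ in 1964. No finite-dimensional normed space reaches $P^*$. In dimension $D$ the gap is of exact order $2^{-D}$ for the maximum norm, and no norm has a faster exponential rate. For the Euclidean norm the gap decays only polynomially.

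## 1. Introduction

Interpoint distances reduce a multivariate two-sample problem to a comparison of real numbers. Under mild conditions their distributions determine whether two populations agree [14], and several widely used tests are built on them [2, 20]. Betken, Marjanovic and Proksch [3] compare within-sample and between-sample distances by an averaged Wilcoxon statistic. Its null limit is Gaussian, with a variance proportional to $2P_1-1$, where

$$P_1=\mathbb P\big(\mathbb I_{\{d(X_1,X_2)\le d(X_3,X_4)\}}=\mathbb I_{\{d(X_1,X_5)\le d(X_6,X_7)\}}\big).$$

They obtain universal critical values from the bound $P_1<2/3$. Their simulated values stay below $0.577$. They ask for a sharper bound and conjecture that one depending on dimension and metric exists.

Hoeffding's variance inequality for $U$-statistics [10] already gives $P_1\le7/12$ (see Lemma 1). A bound of this kind is classical for the kernel $x+y$. In that case $P_1/2$ is the functional

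$$\lambda(F)=\mathbb P(X_1+X_2<X_3+X_4,\ X_1+X_5<X_6+X_7),\qquad X_i\text{ i.i.d. with continuous law }F\text{ on }\mathbb R,$$

which arises in rank methods for block designs. Lehmann [13] proved $\lambda(F)\le7/24$; see [11] for its use in testing and [15, 19] for further bounds. To our knowledge, neither the supremum of $P_1$ nor that of $\lambda(F)$ has been determined.

In this paper we ask what the worst case looks like. The answer involves a density from additive number theory. In his work on generalized Sidon sets, Green [9] raised the problem of minimizing $\|f*f\|_2$ over functions of integral one on an interval. White [21] computed the minimum to high accuracy, and Bondarenko, Ortega-Cerdà and Seip [4] identified the minimizer through the Paley–Wiener extremal problem of [7]. Ortega-Cerdà, Radchenko and Seip [17] recently described it by a conformal map and proved that it is positive and U-shaped. We take this last fact as an input.

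We show that the same density maximizes $\mathbb E|Z_1+Z_2-Z_3-Z_4|$ for i.i.d. variables of given variance, a problem in which no support is prescribed. We then show that maximizing $P_1$ reduces to this problem. Both steps come with remainder terms, which force every nearly least favourable distribution to contain many almost equidistant points. This leads to dimension-dependent bounds of the kind conjectured in [3].

Section 2 introduces the test and the extremal density. Section 3 states the results, and Section 4 discusses open questions. The theorems are proved in the Appendix.

*Notation.* Subscripts and primes on a random variable denote independent copies. We write $f^{*k}$ for the $k$-fold convolution of $f$ and $|A|$ for the Lebesgue measure of $A$. The standard normal distribution function is $F_{\mathcal N}$, and $c_{\alpha/2}$ is its $(1-\alpha/2)$-quantile.

## 2. Mathematical Preliminaries

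A *model* consists of a random element $X$ and a symmetric, jointly measurable real function $d$ such that $d(X_1,X_2)$ has a continuous distribution function $F_d$. Continuity of $F_d$ is the no-ties assumption of [3]. We do not require $d$ to be a metric unless we say so.

### 2.1. The test statistic

Given samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, let $\bar T$ be the average of $\mathbb I_{\{d(X_i,X_j)\le d(X_k,Y_l)\}}$ over all distinct $i,j,k$ and all $l$. For a constant $\hat P>1/2$, the test $\Phi_{\hat P}$ of [3] rejects if

$$\big|\bar T-\tfrac12\big|>c_{\alpha/2}\Big(\frac{(n+m-6)(n-3)(n-4)}{4nm(n-1)(n-2)}\,(2\hat P-1)\Big)^{1/2}.\tag{1}$$

We define the population rank of a distance, the centred mean rank of a point, and its variance by

$$U=F_d(d(X_1,X_2)),\qquad a(x)=\mathbb E\,F_d(d(x,X_2))-\tfrac12,\qquad V=\mathbb E\,a(X)^2 .$$

**Lemma 1.** *In every model, $P_1=\frac12+2V\le\frac7{12}$.*

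*Proof.* Given $X_1$, the two indicators in the definition of $P_1$ are independent with success probability $\frac12-a(X_1)$. This gives the identity. Further, $U$ is uniform on $(0,1)$, and $U-\frac12-a(X_1)-a(X_2)$ is orthogonal to $a(X_1)+a(X_2)$. Hence $2V\le\operatorname{Var}U=1/12$. ∎

### 2.2. The extremal density

We use the following result from the preprint [17].

**Theorem A** ([17], Theorems 1.1 and 1.3 and formula (1.7), with $p=4$ and rescaled to type 1). *Among the entire functions of exponential type at most $1$ with value $1$ at the origin, exactly one function $\varphi$ has minimal $L^4(\mathbb R)$ norm. It has the form $\varphi(t)=\int_{-1}^1e^{itx}f(x)\,dx$, where $f$ is integrable and $f(x)=\int_0^\infty K(y)\cosh(xy)\,dy$ for $|x|<1$, with a positive function $K$.*

Thus $f$ is an even probability density on $(-1,1)$. It is smooth and nondecreasing on $[0,1)$, and $f(0)>0$. By Plancherel's theorem, it minimizes $\|f*f\|_2$ among real integrable functions on $[-1,1]$ with integral one. Throughout, $\xi$ is a random variable with density $f$, and

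$$\kappa=\|f*f\|_2^2,\qquad\sigma^2=\mathbb E\,\xi^2,\qquad P^*=\tfrac12+2\kappa^2\sigma^2 .\tag{2}$$

Since $f*f$ is a density on $[-2,2]$, the Cauchy–Schwarz inequality gives $\kappa\ge1/4$. Moreover,

$$(f*f)(s)\ge f(0)^2(2-|s|),\qquad|s|\le2,\tag{3}$$

so the distribution function $G$ of $\xi_1+\xi_2$ is strictly increasing on $[-2,2]$.

Perturbing $f$ by a bounded function $\eta$ on $[-1,1]$ with integral zero gives $0=\int(f*f)(f*\eta)=\int f^{*3}\eta$. Since $\int f^{*3}f=\kappa$, we recover the known identity ([21], Lemma 6)

$$f^{*3}=\kappa\quad\text{almost everywhere on }(-1,1).\tag{4}$$

Our competitors need not be supported in $[-1,1]$, so we also need information outside this interval.

**Lemma 2.** *Let $u(x)=\mathbb E|x+\xi_1+\xi_2+\xi_3|$. Then $u(x)\le7\kappa\sigma^2+\kappa x^2$ for all real $x$, with equality for $|x|\le1$.*

*Proof.* The function $u$ is even and $u'(x)=2\int_0^xf^{*3}$. By (4), $u'(x)=2\kappa x$ on $[-1,1]$. Therefore

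$$u(0)+\kappa\sigma^2=\mathbb E|\xi_1+\dots+\xi_4|=4\,\mathbb E[\xi_1\operatorname{sgn}(\xi_1+\dots+\xi_4)]=4\,\mathbb E[\xi\,u'(\xi)]=8\kappa\sigma^2,$$

which proves the equality. It remains to show $u'(x)\le2\kappa x$ for $x>1$. For $x\ge2$ this follows from $u'\le1\le4\kappa$.

For $1<x\le2$ we use a minimum principle of the kind familiar for fractional derivatives. Put $\rho(v)=\kappa-f^{*3}(1+v)$ and $R(y)=\int_0^y\rho$, so that $2\kappa x-u'(x)=2R(x-1)$. Let $0<y\le1$. By Cauchy–Schwarz, $f^{*4}(y)\le\|f*f\|_2^2=\kappa$. With (4) this gives

$$\begin{aligned}0\le\kappa-f^{*4}(y)&=\int_{1-y}^1f(x)\rho(x+y-1)\,dx\\&=f(1-y)R(y)+\int_{1-y}^1f'(b)\big(R(y)-R(b+y-1)\big)\,db .\end{aligned}$$

The last step inserts $f(x)=f(1-y)+\int_{1-y}^xf'$. Fubini's theorem applies because $f'\ge0$ on $[0,1)$ and $\int_{1-y}^1 f(x)|\rho(x+y-1)|\,dx\le2\kappa$. If $R$ had a negative minimum over $[0,1]$, attained at $y$, the last line would be negative. Hence $R\ge0$ on $[0,1]$. ∎

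## 3. Main results

It is classical that the uniform law maximizes $\mathbb E|Z_1-Z_2|$ for a given variance [18]. Our first result solves the corresponding problem with four terms.

**Theorem 1.** *Let $Z_1,\dots,Z_4$ be i.i.d. with finite variance. Then*

$$\mathbb E|Z_1+Z_2-Z_3-Z_4|\le8\kappa\sigma\sqrt{\operatorname{Var}Z_1}.$$

*Equality holds if and only if $Z_1$ has the law of an affine function of $\xi$.*

To apply this to a model with $V>0$, we put points and distances on a common scale:

$$Z_i=\frac{\sigma\,a(X_i)}{\sqrt V},\qquad S=Z_1+Z_2,\qquad W=G^{-1}(U).\tag{5}$$

Let $\psi$ be the characteristic function of $Z_1$, and let $\Delta=P^*-P_1$.

**Theorem 2.** *In every model, $P_1\le P^*$. Equality holds if and only if*

$$d(X_1,X_2)=h\big(z(X_1)+z(X_2)\big)\quad\text{almost surely},\tag{6}$$

*where $h$ is strictly increasing on $(-2,2)$ and $z(X)$ has density $f$. Moreover, if $V>0$, then with $C_0=48/f(0)^2$,*

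$$\int_{\mathbb R}\frac{|\psi(t)-\varphi(t)|^4}{t^2}\,dt\le48\pi\Delta,\qquad\mathbb E\big[(W-S)^2\,\mathbb I_{\{|S|\le1\}}\big]\le C_0\Delta .\tag{7}$$

**Remark 1.** The maximum is attained by a metric. Take $X=1+\xi$ and the star metric on $[0,\infty)$, given by $d(x,y)=x+y$ for $x\ne y$.

It is not attained in any separable metric space. Indeed, for a metric, (6) forces $d(X_1,X_2)\ge h(0)>0$ almost surely on the event $\{z(X_1)>0,\ z(X_2)>0\}$. In a separable space, however, some ball of radius $h(0)/3$ meets $\{z>0\}$ in a set of positive probability.

The constant (2) can be located using known numerical constants.

**Theorem 3.** *We have $0.58198<P^*<0.58200$.*

For $d(x,y)=x+y$, conditioning on $X_1$ gives $\lambda(F)=\frac14+V=P_1/2$. Theorems 2 and 3 therefore give the sharp form of Lehmann's bound $7/24=0.29166\ldots$

**Corollary 1.** *The maximum of $\lambda(F)$ over all continuous laws on $\mathbb R$ is $\frac14+\kappa^2\sigma^2=0.29099\ldots$ It is attained by the density $f$.*

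We next fix the geometry. For a norm $\|\cdot\|$ on $\mathbb R^D$, let $\delta_D(\|\cdot\|)=P^*-\sup P_1$, where the supremum is over all models with $X\in\mathbb R^D$ and $d(x,y)=\|x-y\|$.

**Theorem 4.** *There is an absolute constant $c>0$, and for each $b>2$ a constant $c_b>0$, such that the following hold for all $D\ge1$.*

1. *For every norm, $\delta_D(\|\cdot\|)\ge c_b\,b^{-D}$.*
2. *For the maximum norm, $c\,2^{-D}\le\delta_D(l^\infty)\le4\cdot2^{-D}$.*
3. *For the Euclidean norm, $c\,D^{-3/2}\le\delta_D(l^2)\le4/D$. The upper bound holds for every $l^p$ with $1\le p<\infty$.*

*The upper bounds remain valid if only laws with a Lebesgue density are admitted.*

Lastly, we obtain the exact asymptotic size of the test. The supremum below is taken before the limit, so the dimension may grow arbitrarily fast with the sample size.

**Corollary 2.** *Let $\alpha\in(0,1)$ and $\hat P>1/2$, and let $n,m\to\infty$ with $n/(n+m)$ tending to a limit in $(0,1)$. Under the null hypothesis $X\overset{\mathcal D}{=}Y$,*

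$$\sup_{\text{models}}\mathbb P(\Phi_{\hat P}\text{ rejects})\longrightarrow2-2F_{\mathcal N}\Bigg(c_{\alpha/2}\sqrt{\frac{2\hat P-1}{2P^*-1}}\Bigg).$$

*The limit is the same if the supremum is restricted to Euclidean models with a density, in arbitrary dimension. In particular, the test has asymptotic size at most $\alpha$ if and only if $\hat P\ge P^*$.*

**Remark 2.** At nominal level $0.05$, the test $\Phi_{2/3}$ has asymptotic size about $0.0052$. Choosing $\hat P=0.582$ lowers the threshold in (1) by about 30 percent and keeps the asymptotic level. Most of this numerical gain is already provided by $7/12$. Corollary 2 shows exactly where such improvements end.

## 4. Outlook

The universal bound on $P_1$ and its equality cases are now determined, and so is the order of the gap for the maximum norm. For the Euclidean norm our two exponents do not match. We expect the order $1/D$, but have not proved it. The loss occurs in Step 4 of the proof of Theorem 4, which uses only pairs of points with nearly equal mean ranks.

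We have also not made the constants in the lower bounds explicit, so they do not yet give better critical values in a specific low dimension. The exact supremum of $P_1$ on the line or in the plane remains open.

## 5. Appendix

### 5.1. Proof of Theorem 1

Lemma 2 is a Lagrange multiplier condition of the type discussed in [16]. The following identity shows that it is sufficient for a global maximum.

Let $Z$ have a finite second moment and characteristic function $\psi$. Since $\varphi$ is real,

$$\Lambda:=|\psi|^4-4\varphi^3\operatorname{Re}\psi+3\varphi^4=(|\psi|^2-\varphi^2)^2+2\varphi^2|\psi-\varphi|^2\ge0.\tag{8}$$

We also have

$$\begin{aligned}|\psi-\varphi|^2&=(|\psi|^2-\varphi^2)-2\varphi\operatorname{Re}(\psi-\varphi),\\|\psi^2-\varphi^2|^2&=(|\psi|^2-\varphi^2)^2+4\varphi^2(\operatorname{Im}\psi)^2 .\end{aligned}$$

Applying Cauchy–Schwarz to the first line and comparing both with (8), we obtain

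$$|\psi-\varphi|^4\le3\Lambda,\qquad|\psi^2-\varphi^2|^2\le2\Lambda.\tag{9}$$

Put $Q=\frac1\pi\int_{\mathbb R}\Lambda(t)\,t^{-2}\,dt$, and recall the standard formula

$$\mathbb E|Y|=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\mathbb Ee^{itY}}{t^2}\,dt.\tag{10}$$

Since $\Lambda=4(1-\varphi^3\operatorname{Re}\psi)-3(1-\varphi^4)-(1-|\psi|^4)$, it follows that

$$Q=4\,\mathbb Eu(Z)-3\,\mathbb Eu(\xi)-\mathbb E|Z_1+Z_2-Z_3-Z_4| .$$

Lemma 2 now yields

$$\mathbb E|Z_1+Z_2-Z_3-Z_4|+Q\le4\kappa(\sigma^2+\mathbb EZ^2),\qquad\text{with equality if }|Z|\le1.\tag{11}$$

The theorem is trivial for constant $Z$. Otherwise we may normalize $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2$, and (11) gives the bound $8\kappa\sigma^2$. Equality forces $Q=0$, and hence $\psi=\varphi$ by (9). Conversely, $Z=\xi$ gives equality. ∎

### 5.2. Proof of Theorem 2

If $V=0$, then $P_1=1/2<P^*$. Let $V>0$, and use the notation (5), with $Q$ formed from the law of $Z_1$. Let $(S',U',W')$ be an independent copy of $(S,U,W)$.

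*The bound.* By the definition of $a$, we have $\mathbb E[(U-\frac12)S]=2\,\mathbb E[a(X_1)Z_1]=2\sigma\sqrt V$. Also $\mathbb E[\operatorname{sgn}(U-U')\mid X_1,X_2]=2U-1$. Symmetrizing and applying (11) gives

$$2\sigma\sqrt V=\tfrac14\mathbb E\big[(S-S')\operatorname{sgn}(U-U')\big]\le\tfrac14\mathbb E|S-S'|\le2\kappa\sigma^2-\tfrac14Q .\tag{12}$$

Thus $\varepsilon:=2\sigma(\kappa\sigma-\sqrt V)\ge Q/4\ge0$. By Lemma 1,

$$\Delta=2(\kappa\sigma-\sqrt V)(\kappa\sigma+\sqrt V)\ge\kappa\varepsilon\ge\varepsilon/4 .$$

This proves $P_1\le P^*$ and $Q\le16\Delta$. The first inequality in (7) follows from (9).

*Stability of the ranks.* Let $\Gamma(s)=\frac12\mathbb E|s-W'|$. Since $W'$ has distribution function $G$, we have $\Gamma'=G-\frac12$. For $|w|<2$ define

$$\Psi(s,w)=\Gamma(s)-\Gamma(w)-\Gamma'(w)(s-w)=(s-w)^2\int_0^1\tau\,(f*f)\big(s+\tau(w-s)\big)\,d\tau .$$

By (3), $\Psi(s,w)>0$ unless $s=w$. If $|s|\le1$, then $2-|s+\tau(w-s)|\ge1-\tau$, and so

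$$\Psi(s,w)\ge\tfrac16f(0)^2(s-w)^2.\tag{13}$$

Now $\Gamma'(W)=U-\frac12$, and the symmetrization used in (12) gives $\mathbb E[(U-\frac12)W]=\frac14\mathbb E|W-W'|$. Hence

$$\mathbb E\Psi(S,W)=\tfrac12\mathbb E|S-W'|-\tfrac14\mathbb E|W-W'|-2\sigma\sqrt V=\tfrac14\mathcal E+\tfrac14\mathbb E|S-S'|-2\sigma\sqrt V,$$

where $\mathcal E=2\mathbb E|S-W'|-\mathbb E|S-S'|-\mathbb E|W-W'|$ is the energy distance [2, 20]. By (10) and (9),

$$\mathcal E=\frac1\pi\int_{\mathbb R}\frac{|\psi^2-\varphi^2|^2}{t^2}\,dt\le2Q .$$

Together with the last inequality in (12), this gives

$$\mathbb E\Psi(S,W)\le\varepsilon+Q/4\le2\varepsilon\le8\Delta.\tag{14}$$

The second inequality in (7) follows from (13).

*Equality.* Let $F_d^{-1}$ be the quantile function of $F_d$, and put $h=F_d^{-1}\circ G$. Since $F_d$ is continuous, $h$ is strictly increasing on $(-2,2)$, and

$$d(X_1,X_2)=h(W)\quad\text{almost surely}.\tag{15}$$

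If $\Delta=0$, then $Z_1$ has density $f$ by (7), and $W=S$ almost surely by (14). This is (6).

Conversely, (6) implies $U=G(z(X_1)+z(X_2))$ almost surely. By (4), for almost every $x$,

$$a(x)=\mathbb P\big(\xi_3+\xi_4-\xi_2\le z(x)\big)-\tfrac12=\kappa z(x).$$

Hence $V=\kappa^2\sigma^2$ and $P_1=P^*$. ∎

### 5.3. Proof of Theorem 3

We compare $f$ with the arcsine density $f_{\rm a}$ on $(-1,1)$, whose characteristic function is the Bessel function $J_0$. Let $Z$ have density $f_{\rm a}$, and put

$$\mu=2\kappa,\qquad A=\mathbb E|Z_1+Z_2-Z_3-Z_4|,\qquad B=\frac1\pi\int_{\mathbb R}J_0^4 .$$

We use three known values.

- The number $\mu$ is the autoconvolution minimum for an interval of length one. By Theorem 1 of [21], $0.574635<\mu<0.574644$.
- A planar walk with four uniformly directed unit steps has mean distance $1.79909\ldots$ from its start [5, 6]. Projection onto an axis multiplies this mean by $2/\pi$, so $1.14533<A<1.14535$.
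- The mean reciprocal distance of that walk is $\int_0^\infty J_0^4=\frac\pi4\sum_{k\ge0}(4k+1)\binom{2k}k^64^{-6k}=0.90272\ldots$ [6]. Hence $B<0.5747$.

The equality case of (11) reads $A+Q=4\kappa\sigma^2+\mu$. Therefore

$$P^*-\frac12=\frac\mu4(A-\mu+Q)=\frac{A^2}{16}-\frac14\Big(\mu-\frac A2\Big)^2+\frac{\mu Q}4.\tag{16}$$

It remains to bound $Q$. By Plancherel's theorem and (4), $\frac1\pi\int\varphi^3J_0=2\int f^{*3}f_{\rm a}=\mu$ and $\frac1\pi\int\varphi^4=\mu$. Thus $\frac1\pi\int\Lambda=B-\mu$. By (8), $\Lambda/t^2=v_1^2+2v_2^2$, where

$$v_1=(J_0^2-\varphi^2)/t,\qquad v_2=\varphi\,(J_0-\varphi)/t .$$

Each $v_i$ is odd and entire of exponential type at most $2$, with $v_i,\,tv_i\in L^2(\mathbb R)$. Its Fourier transform therefore lies in $H^1(\mathbb R)$, is supported in $[-2,2]$, and vanishes at $0$ and $\pm2$. Wirtinger's inequality on $[-2,0]$ and $[0,2]$ gives $\int v_i^2\le4\pi^{-2}\int t^2v_i^2$. Consequently

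$$0\le Q\le4\pi^{-2}(B-\mu)<2.7\cdot10^{-5}.$$

In (16) we now have $0.081986<A^2/16<0.081990$, $\frac14(\mu-A/2)^2<10^{-6}$ and $0\le\mu Q/4<4\cdot10^{-6}$. The claim follows. ∎

### 5.4. Proof of Theorem 4

*Upper bounds.* For $p<\infty$, let $X=(1+\xi)^{1/p}v$, where $v$ is independent of $\xi$ and uniform on the $D$ coordinate vectors. If $v_1\ne v_2$, then $\|X_1-X_2\|_p^p=2+\xi_1+\xi_2$.

For $p=\infty$, let $X=(1+\xi)v$ with $v$ uniform on $\{-1,1\}^D$. If $v_1\ne v_2$, then $\|X_1-X_2\|_\infty=2+\xi_1+\xi_2$.

Neither model has ties. The event defining $P_1$ involves four pairs of points. Unless one of these pairs shares its direction $v$, the event agrees with the corresponding event for the star of Remark 1. Hence $P_1\ge P^*-4/D$ and $P_1\ge P^*-4\cdot2^{-D}$, respectively.

Adding independent Gaussian noise gives models with densities. As the noise level tends to zero, $P_1$ converges by dominated convergence, because the limiting model has no ties.

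*Lower bounds.* Fix a model with $d(x,y)=\|x-y\|$. We may assume that $\Delta$ is smaller than any prescribed positive constant that does not depend on $D$ or on the model, since otherwise there is nothing to prove. In particular $V>0$. Let $\nu$ be the law of $Z_1$ in (5), and let $h$ be as in (15). The function $h$ is positive, being nonnegative and strictly increasing.

**Step 1: Fixed intervals have mass.** For each fixed interval $I\subset(-1,1)$ of positive length, and all sufficiently small $\Delta$,

$$\nu(I)\ge\tfrac12f(0)|I|.\tag{17}$$

To see this, take any sequence of models with $\Delta\to0$. The laws $\nu$ have second moment $\sigma^2$, so they are tight. By (7) and Fatou's lemma, every weak limit has characteristic function $\varphi$. Hence $\nu(I)\to\int_If\ge f(0)|I|$.

**Step 2: The triangle inequality controls $h$.** By (17), the event

$$Z_1,Z_2\in[0.4,0.5],\qquad Z_3\in[-0.9,-0.8]$$

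has probability at least $(f(0)/20)^3$. On this event all three pairwise sums lie in $[-1,1]$. Let $W_{ij}$ be the variable $W$ formed from $X_i$ and $X_j$. By (7), the part of the event on which some $|W_{ij}-Z_i-Z_j|$ exceeds $0.1$ has probability at most $300C_0\Delta$.

For small $\Delta$ we therefore have $W_{12}\ge0.7$ and $W_{13},W_{23}\le-0.2$ with positive probability. The triangle inequality and (15) give $h(0.7)\le2h(-0.2)$. After rescaling $X$,

$$1\le h\le2\quad\text{on }[-0.2,0.7].\tag{18}$$

**Step 3: Parts 1 and 2.** Fix an integer $q\ge2$. Let $N$ be the largest size of a subset of $\mathbb R^D$ whose pairwise distances all lie in $[1,2^{1/q}]$.

Divide $[0,1/2]$ into $q$ equal intervals. By (18), one of them, say $[s_-,s_+]$, satisfies $h(s_+)\le2^{1/q}h(s_-)$. Let $I$ be the interval for which $2I$ is the middle third of $[s_-,s_+]$. There are only $q$ possibilities for $I$, so (17) applies when $\Delta$ is small in terms of $q$.

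Call $x$ and $y$ adjacent if $h(s_-)\le\|x-y\|\le h(s_+)$. This graph has no clique of size $N+1$. Following Katona [12], apply Turán's theorem to $M$ independent points drawn from the law of $X_1$ given $Z_1\in I$. They span at most $(1-1/N)M^2/2$ edges. Taking expectations and letting $M\to\infty$, we see that two such points are nonadjacent with probability at least $1/N$.

For these points, nonadjacency implies $|W-S|\ge1/(6q)$ almost surely. By (7),

$$C_0\Delta\ge\frac{\nu(I)^2}{36q^2N},\qquad\text{and hence}\qquad\Delta\ge\frac{c(q)}N,\tag{19}$$

where $c(q)>0$ depends only on $q$.

We bound $N$ by the volume argument used for equilateral sets in [8]. Let $B_1$ be the unit ball, and let $E$ be the disjoint union of the open balls of radius $1/2$ around $N$ points with distances in $[1,2^{1/q}]$. Then $E-E\subset(1+2^{1/q})B_1$. The Brunn–Minkowski inequality gives $|E-E|\ge2^D|E|=N|B_1|$. Thus $N\le(1+2^{1/q})^D$, and part 1 follows on choosing $q$ with $1+2^{1/q}\le b$.

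For the maximum norm take $q=2$. The points lie in a cube of side $\sqrt2$, and each of its $2^D$ subcubes of side $\sqrt2/2$ contains at most one of them. Hence $N\le2^D$, and (19) proves part 2.

**Step 4: Part 3.** We need a truncated form of the standard trace bound for the rank of a matrix; see [1].

**Lemma 3.** *Let $Y_1,Y_2$ be i.i.d. in $\mathbb R^D$, let $\theta>0$, and put $k(x,y)=1-\|x-y\|_2^2/\theta$. Then*

$$\mathbb E\min\{1,k(Y_1,Y_2)^2\}\ge\frac1{100(D+2)}.$$

*Proof.* We may assume that the left side is at most $1/4$. Then some ball $\{y:\|y-y_0\|_2^2<2\theta\}$ has probability at least $3/4$. For two points of this ball, $|k|\le7$, so $\min\{1,k^2\}\ge k^2/49$.

For any $M$ points, the matrix $(k(y_i,y_j))$ is symmetric, has trace $M$ and has rank at most $D+2$. The sum of its squared entries is therefore at least $M^2/(D+2)$. Draw the points independently from the law conditioned on the ball, take expectations and let $M\to\infty$. This shows that the conditional mean of $k^2$ is at least $1/(D+2)$. Finally, $(3/4)^2/49>1/100$. ∎

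Let $\gamma\ge5$ be an absolute constant, to be fixed below. Put

$$L=\lceil5\gamma\sqrt{D+2}\,\rceil,\qquad w=\frac1{4L},\qquad\text{so that}\qquad4\gamma^2w^2\le\frac1{100(D+2)}.$$

It suffices to bound $\Delta$ below by a constant multiple of $w^3$, so assume $\Delta\le w^3$. For $1\le j\le L$, let $I_j=[(j-1)w,jw)$ and $s_j=(2j-1)w$. With $H=h^2$, call $j$ *good* if

$$H(s_j+r)-H(s_j-r)\le\gamma r\quad\text{for all }r\in[w,0.2].$$

Let $\mathcal B$ be the union of the intervals $I_j$ whose index is not good.

*The set $\mathcal B$ is short.* For each such index, choose an interval $[s_j-r,s_j+r]$ violating the condition. It contains $2I_j$. By Vitali's covering lemma, there is a disjoint subfamily whose threefold enlargements cover all the chosen intervals. By (18), $H$ increases by at most $3$ on $[-0.2,0.7]$, so the radii in the subfamily sum to at most $3/\gamma$. Hence $|\mathcal B|\le9/\gamma$.

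*The set $\mathcal B$ has small mass.* Let $\chi(y)=w(1-\cos(y/w))/(\pi y^2)$ be the Fejér density, whose characteristic function is $(1-w|t|)_+$. We have $\chi\ge1/(7w)$ on $[-w,w]$, and therefore $\mathbb I_{\mathcal B}\le7\,\mathbb I_{\mathcal B}*\chi$. By Plancherel's theorem, Cauchy–Schwarz and (7),

$$\|\nu*\chi-f*\chi\|_2^2\le\frac1{2\pi}\int_{|t|\le1/w}|\psi-\varphi|^2\,dt\le\frac1{2\pi}(48\pi\Delta)^{1/2}\Big(\frac2{3w^3}\Big)^{1/2}\le2 .$$

It follows that

$$\nu(\mathcal B)\le7\int_{\mathcal B}\nu*\chi\le7\sup_{|E|\le9/\gamma}\int_Ef+7\sqrt{18/\gamma}.$$

Fix $\gamma$ so large that the right side is at most $f(0)/16$. Applying (17) to $[0,1/4)$ then gives

$$\sum_{j\text{ good}}\nu(I_j)\ge f(0)/16.\tag{20}$$

*Each good index contributes.* Let $j$ be good with $\nu(I_j)>0$, and condition on $Z_1,Z_2\in I_j$. Then $X_1,X_2$ are still i.i.d., and $|W-s_j|\le r:=|W-S|+w$. We have

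$$\min\big\{1,\ |1-H(W)/H(s_j)|\big\}\le\gamma r .$$

For $r\le0.2$ this holds because $j$ is good and $H(s_j)\ge1$. For $r>0.2$ it holds because $\gamma\ge5$. Lemma 3 with $\theta=H(s_j)$ now yields

$$4\gamma^2w^2\le2\gamma^2\Big(\mathbb E\big[(W-S)^2\mid Z_1,Z_2\in I_j\big]+w^2\Big),$$

so the conditional expectation is at least $w^2$. Summing over good $j$, and using (7), Cauchy–Schwarz and (20), we conclude that

$$C_0\Delta\ge w^2\sum_{j\text{ good}}\nu(I_j)^2\ge\frac{w^2}L\Big(\frac{f(0)}{16}\Big)^2=\frac{f(0)^2}{64}\,w^3 .$$

Since $w$ is of order $D^{-1/2}$, part 3 follows. ∎

### 5.5. Proof of Corollary 2

Under the null hypothesis, the indicator $\mathbb I_{\{d(X_1,X_2)\le d(X_3,Y_1)\}}$ has conditional mean $\frac12-a(X_i)$ given $X_i$ for $i=1,2$. Given $X_3$ or $Y_1$, its conditional mean is $\frac12+a(X_3)$ or $\frac12+a(Y_1)$. The Hoeffding decomposition [10] therefore gives

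$$\bar T-\frac12=\frac1m\sum_{l=1}^ma(Y_l)-\frac1n\sum_{i=1}^na(X_i)+r_{n,m},\qquad\mathbb E\,r_{n,m}^2\le\frac C{\min(n,m)^2}.$$

The constant $C$ is absolute, because the kernel is bounded by one.

Take any sequence of models, and pass to a subsequence along which $P_1$ converges to some $P_\infty$. By Theorem 2, $P_\infty\le P^*$. Since $|a|\le1/2$, Lindeberg's theorem shows that $\sqrt{nm/(n+m)}\,(\bar T-\frac12)$ converges in law to $\mathcal N(0,(2P_\infty-1)/4)$. If $P_\infty=1/2$, this means convergence to zero and follows from Chebyshev's inequality. On the same scale, the threshold in (1) tends to $c_{\alpha/2}\sqrt{2\hat P-1}/2$. This proves that the stated limit is an upper bound.

For the matching lower bound, apply the same limit theorem to fixed Euclidean models with a density and with $P_1$ arbitrarily close to $P^*$. Such models exist by Theorem 4. ∎
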